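# Deciding the Feasibility of a Booking is Hard for Every Nonlinear Flow Law, Even Approximately

Claude

*Autonomous unpublished manuscript*

**Abstract.** A booking in the European entry-exit gas market is feasible if every balanced load within the booked capacities can be transported. In passive networks, this can be decided in polynomial time if the potential drop is linear in the flow, whereas Thürauf proved coNP-hardness for the quadratic law by a reduction from Partition. We consider an arbitrary flow law, i.e., an odd, continuous, strictly increasing, and unbounded relation between flow and potential drop. For every nonlinear law, we show that the problem is strongly coNP-hard and that the potential range required by a booking is NP-hard to approximate within any constant factor below 2. Under the Exponential Time Hypothesis and a growth condition that all power laws satisfy, no polynomial-time algorithm achieves any constant factor, or even a factor $o(\log\log\log n)$ on $n$ nodes. Both bounds hold for networks with one entry, identical pipes, identical potential bounds, and exit bookings in $\{0,1\}$.

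## 1. Introduction

In the European entry-exit gas market, traders book the right to inject or withdraw gas at individual nodes. They may later nominate any balanced load that respects these rights. Before accepting a booking, the network operator therefore has to know that all of these infinitely many loads can be transported within the pressure limits.

We study this task for stationary flows in passive networks. The potential drop along a pipe is a known coefficient times $\Phi(q)$, where $q$ is the flow. For gas, the usual choice is the Weymouth law $\Phi(q)=q|q|$. This law is itself an approximation: finer friction models lead to other functions, and water networks use other exponents. It is thus natural to ask which laws allow an efficient feasibility check, and whether a safety margin helps.

Labbé, Plein, and Schmidt [9] characterize feasible bookings by maximum potential differences. They obtain polynomial-time algorithms for the linear law on general graphs and for nonlinear laws on trees; see also [13]. The Weymouth law on a single cycle is treated in [10]. For capacitated flows without potentials, the problem is coNP-complete [7].

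The closest result to ours is due to Thürauf [15], who proves coNP-hardness for the Weymouth law. His reduction stores a Partition instance in the pipe coefficients and bookings. It uses many entries, and its gap tends to zero as the numbers grow. He traces the hardness to the inequality $x+y>\sqrt{x^2+y^2}$ for $x,y>0$ and notes that it has no counterpart for the linear law. He also asks whether the problem is strongly hard and proposes approximation algorithms as a way forward.

Our contribution is to show that no particular inequality is needed: any deviation from linearity makes the problem hard, even approximately. We measure a booking $b$ by the width $\rho(b)$ of the smallest common potential interval for which it is feasible. Table 1 summarizes the results.

| Flow law | Result | Source |
|---|---|---|
| Linear | Feasibility is in P | [9] |
| Weymouth | Feasibility is coNP-hard | [15] |
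| Every nonlinear law | Feasibility is strongly coNP-hard; no factor $2-\xi$ for $\rho$, for any $\xi>0$, unless P = NP | Theorem 4.7 |
| Every nonlinear law satisfying Assumption 2.2 | No factor $o(\log\log\log n)$ for $\rho$ under the Exponential Time Hypothesis (ETH) | Theorem 4.10 |

*Table 1. Complexity of bookings in general passive networks.*

Under the assumptions of the last row, one cannot even efficiently distinguish an infeasible booking from one that remains feasible when multiplied by a fixed constant. Our instances have a single entry. If its booking covered all exits at once, monotonicity [16] would make the full load the worst case. The difficulty therefore comes from a single budget constraint.

The proof has three steps. First, we show that pipes with any nonlinear law can approximate the median of three potentials, and hence evaluate monotone formulas. Second, we stack such networks so that their gaps add up. Third, we supply formulas whose gaps are large enough to survive the stacking.

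Several ingredients have precedents. Ding and Peres [3], following Benjamini, exploit that a small bias in each step of a tree can change its harmonic measure drastically. In our median network, the nonlinearity creates the bias. Its step vectors use a three-point case of the fact that a centered random variable is distributed as a sum of two symmetric ones [14]. Lemma 4.6 uses the standard list-decoding argument for Label Cover. The formula in Lemma 4.8 adapts a hashing construction of Marx [11], with hashing modulo primes as in [5]. Recursive gap amplification is used for capacitated robust network design in [1].

Section 2 states the problem, and Section 3 introduces gadgets and their states. The lower bounds are proved in Section 4, and Section 5 lists open questions.

## 2. Problem Description

We use the potential-based model of [6, 9, 15].

**Definition 2.1.** A *flow law* is an odd, continuous, and strictly increasing function $\Phi$ from $\mathbb R$ onto $\mathbb R$ with $\Phi(1)=1$. Its inverse is denoted by $g$. The law is *nonlinear* if it is not the identity.

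The normalization $\Phi(1)=1$ only fixes the unit of potential. The law is not part of the input, and constants in $O(\cdot)$ may depend on it. We do not assume that it is differentiable or computable. The following condition is used only where stated.

**Assumption 2.2.** There is an $\alpha>0$ such that $\Phi(q)\le q^\alpha$ for all sufficiently small $q>0$ and $\Phi(q)\ge q^\alpha$ for all sufficiently large $q$.

This holds for all power laws, and whenever $\Phi(q)/q$ is nondecreasing for $q>0$. It yields a positive integer $c$ with

$$g(y)\le y^c\quad\text{and}\quad g(1/y)\ge y^{-c}\qquad\text{for all } y\ge2. \tag{1}$$

A network is a weakly connected directed multigraph $G=(V,A)$ with $n$ nodes and rational coefficients $\Lambda_a>0$. Each node $u$ is an entry ($\sigma_u=1$), an exit ($\sigma_u=-1$), or an inner node ($\sigma_u=0$). A *booking* is a vector $b\in\mathbb Q^V_{\ge0}$ that vanishes at inner nodes. Its set of *nominations* is

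$$\mathcal N(b)=\{\ell\in\mathbb R^V: 0\le\ell\le b,\ \sigma^\top\ell=0\}.$$

**Definition 2.3.** Given rational bounds $0<\pi_u^-\le\pi_u^+$, a booking $b$ is *feasible* if for every $\ell\in\mathcal N(b)$ there are flows $q$ and potentials $\pi$ with

$$\sum_{a=(u,v)}q_a-\sum_{a=(v,u)}q_a=\sigma_u\ell_u,\qquad u\in V, \tag{2a}$$

$$\pi_u-\pi_v=\Lambda_a\Phi(q_a),\qquad a=(u,v)\in A, \tag{2b}$$

$$\pi_u^-\le\pi_u\le\pi_u^+,\qquad u\in V. \tag{2c}$$

We write $\mathrm{FB}(\Phi)$ for the problem of deciding whether a given booking is feasible. Constraints (2a) and (2b) determine the potentials $\pi(\ell)$ up to an additive constant; see Lemma 3.1. The *potential range* of $b$ is

$$\rho(b)=\max_{\ell\in\mathcal N(b)}\ \max_{u,v\in V}\ \big(\pi_u(\ell)-\pi_v(\ell)\big).$$

If all nodes have the same bounds $\pi^-$ and $\pi^+$, then $b$ is feasible if and only if $\rho(b)\le\pi^+-\pi^-$. An algorithm approximates $\rho$ within a factor $\lambda$ if it returns a number in $[\rho(b)/\lambda,\rho(b)]$. Since $\rho$ is a maximum over $n^2$ node pairs, our lower bounds also apply to the maximum potential-difference problem MPD of [15], in which the pair is given.

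**Definition 2.4.** An instance is *plain* if its underlying graph is simple, all arcs have the same coefficient, all nodes have the same potential bounds, there is exactly one entry, and every exit has booking 0 or 1.

## 3. Notations and Basic Observations

Since $\Phi$ is odd, arc directions do not matter, and we omit them. The *net outflow* of $\pi\in\mathbb R^V$ at a node $u$ is

$$(\partial\pi)_u=\sum_{a=\{u,v\}}g\Big(\frac{\pi_u-\pi_v}{\Lambda_a}\Big).$$

Thus, (2a) and (2b) state that $(\partial\pi)_u=\sigma_u\ell_u$ for all $u$. Logarithms are to base 2.

**Lemma 3.1.** Fix a node $t$. For every $d\in\mathbb R^V$ with $\sum_ud_u=0$, there is exactly one $\pi$ with $\partial\pi=d$ and $\pi_t=0$, and it depends continuously on $d$. If $d\neq0$, the maximum of $\pi$ is attained at a node with $d_u>0$ and the minimum at a node with $d_u<0$.

*Proof.* Existence and uniqueness are classical [4]. The flows minimize the strictly convex and coercive function $\sum_a\Lambda_a\int_0^{q_a}\Phi$ subject to flow conservation, and (2b) is the optimality condition. Hence, $\partial$ is a continuous bijection between two spaces of dimension $n-1$, and its inverse is continuous by invariance of domain. If $\pi$ is not constant, some maximizer has a strictly lower neighbor and thus positive net outflow. The minimum is treated in the same way. $\square$

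Our building blocks depend on two parameters $X$ and $\varepsilon$, where $X$ and $1/\varepsilon$ are integers of value at least 2.

**Definition 3.2.** A *gadget* is a multigraph with positive rational coefficients, a set of input nodes, and one further output node $o$, in which every node is connected to some input. A *state* is a vector $\pi$ of node potentials in $[0,X]$ such that $|(\partial\pi)_o|\le1$ and $(\partial\pi)_v=0$ at all nodes other than the inputs and $o$. Here, $\partial$ is computed within the gadget.

An integer $S$ is a *cost bound* for a gadget if

- the gadget has at most $S$ nodes and at most $S$ arcs,
- its coefficients are at most $S$ and have a common denominator of at most $S$, and
- $\sum_a g(X/\Lambda_a)\le S$.

By the last condition, potentials in $[0,X]$ cause a net outflow of absolute value at most $S$ at every node. Whenever we construct a gadget, we also output a cost bound.

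*Thickening* a gadget by an integer $\mu$ replaces every arc by $\mu$ parallel copies. This multiplies all net outflows by $\mu$. A thickened copy is therefore in a state of the original gadget as long as its potentials lie in $[0,X]$, its other non-input nodes are balanced, and at most $\mu$ units of flow pass through its output.

**Definition 3.3.** A *selector* is a gadget whose inputs are a *ground* node and a set $I$ of *ports*. It *accepts* a nonempty set $Z\subseteq I$ if every state with ground potential 0 satisfies

$$\pi_o\ge\min_{z\in Z}\pi_z-\varepsilon.$$

It *rejects* $Z\subseteq I$ if every such state satisfies

$$\pi_o\le\max_{z\in I\setminus Z}\pi_z+\varepsilon,$$

where the maximum over the empty set is 0.

In words, raising the ports of an accepted set raises the output, while raising only those of a rejected set does not.

## 4. Hardness

Throughout this section, $\Phi$ is a nonlinear flow law. The nonlinearity enters only through the first lemma.

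**Lemma 4.1.** There is a finite multiset $\Delta$ of vectors in $\mathbb Q^3$ such that

(a) $\delta_1+\delta_2+\delta_3>0$ for all $\delta\in\Delta$,

(b) $\sum_{\delta\in\Delta}g(\delta_1)\le-g(1)$,

(c) $\sum_{\delta\in\Delta}g(\lambda\delta_i)=-g(\lambda)$ for $i\in\{2,3\}$ and all $\lambda>0$.

*Proof.* A continuous function that is additive on $\mathbb Q$ is linear. Since $g$ is odd and not linear, there are rationals $x,y,z$ with $x+y+z=0$ and $g(x)+g(y)+g(z)<0$. By continuity, there is a rational $\kappa>0$ with

$$g(x+\kappa)+g(y+\kappa)+g(z+\kappa)=-\gamma<0.$$

Choose an integer $R$ with $R\gamma\ge g(3)+g(1)$. Let $\Delta$ consist of $(3,-1,-1)$ and $R$ copies of each of

$$(x+\kappa,\,0,\,-x),\qquad(y+\kappa,\,z,\,x),\qquad(z+\kappa,\,-z,\,0).$$

The coordinate sums are $1$ and $\kappa$, which gives (a). The choice of $R$ gives (b). In (c), the contributions of the three displayed vectors cancel because $g$ is odd. $\square$

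We use $\Delta$ to grow a tree that carries three comparison potentials, one for each input. Properties (b) and (c) give all three a positive net outflow. Property (a) forces one of them to become large along every branch.

**Lemma 4.2.** For all $X$ and $\varepsilon$, there is a gadget with three inputs such that, in every state, $\pi_o$ differs from the median of the input potentials by at most $\varepsilon$. Under Assumption 2.2, its cost bound and construction time are $2^{O(\log^2(X/\varepsilon))}$.

*Proof.* By Lemma 4.1 (a), we can fix an integer $K$, depending only on $\Delta$, such that all $|\delta_i|\le K/2$ and

$$\theta=\min_{\delta\in\Delta}\prod_{i=1}^3\Big(1+\frac{\delta_i}{K}\Big)>1.$$

We build a rooted tree with labels $h(v)\in\mathbb Q^3_{>0}$. The root $o$ has label $(\varepsilon,\varepsilon,\varepsilon)$. A node $v$ with $\max_ih_i(v)\ge X$ is a leaf. Any other node has one child $v_\delta$ for each $\delta\in\Delta$, with

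$$h_i(v_\delta)=h_i(v)\Big(1+\frac{\delta_i}{K}\Big).$$

The product $h_1h_2h_3$ grows by a factor of at least $\theta$ in each step and is below $X^3$ at non-leaves. Hence, the tree has depth $D=O(\log(X/\varepsilon))$. All coordinates of labels of non-leaves lie in $[2^{-D}\varepsilon,X]$. Put $Y=2^DX/\varepsilon$ and choose an integer

$$M\ge\frac{g(KY)+2}{g(1/Y)}.$$

Join each non-leaf $v$ of depth $j$ to each of its children by $M^{j+1}$ parallel arcs with coefficient $h_1(v)/K$.

Consider $h_i$ as a potential on this tree. The flow on one arc from $v$ to $v_\delta$ is $-g(\lambda\delta_i)$, where $\lambda=h_i(v)/h_1(v)\in[1/Y,Y]$. Its absolute value is at most $g(KY)$. Since $\lambda=1$ if $i=1$, Lemma 4.1 (b) and (c) show that these flows sum to at least $g(\lambda)\ge g(1/Y)$ over $\delta\in\Delta$. Therefore, every non-leaf $v$ of depth $j$ satisfies

$$(\partial h_i)_v\ge M^{j+1}g(1/Y)-M^jg(KY)\ge2,\qquad i=1,2,3. \tag{3}$$

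The gadget is obtained by merging every leaf $v$ with an input $i$ for which $h_i(v)\ge X$.

Let $\pi$ be a state, viewed as a function on the tree. Let $y$ be the median of the input potentials, and let $i$ be an input of largest potential. At leaves merged with $i$, we have $\pi\le X\le h_i$. At all other leaves, $\pi\le y$. Thus, $\pi-h_i\le y$ at every leaf.

Suppose that $\pi-h_i$ exceeds $y$ somewhere. Then it attains its maximum at a non-leaf $v$, and $\pi_v-\pi_u\ge h_i(v)-h_i(u)$ for all neighbors $u$. By (3), $(\partial\pi)_v\ge2$, which is impossible in a state. Hence, $\pi_o\le y+\varepsilon$. Applying this to the state $X-\pi$ gives $\pi_o\ge y-\varepsilon$.

The coefficients are at most $X$ and have a common denominator $2^{O(D)}/\varepsilon$. By (1), we can take $M=(X/\varepsilon)^{O(1)}$, and $g(X/\Lambda_a)\le(X/\varepsilon)^{O(1)}$ for all arcs. There are at most $2(|\Delta|M)^D$ arcs, which proves the last claim. $\square$

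A *formula* is a binary tree of $\wedge$- and $\vee$-gates, with at least one gate, whose leaves are variables or the constant 0. A set $Z$ *satisfies* it if it is true when exactly the variables in $Z$ are true.

**Lemma 4.3.** Let $f$ be a formula of depth at most $D$. There is a selector whose ports are the variables of $f$ and one extra port $r$, such that it accepts every set that contains $r$ and satisfies $f$, and rejects every set that does not satisfy $f$. Under Assumption 2.2, its cost bound and construction time are $2^{O(D\log^2(DX/\varepsilon))}$.

*Proof.* Let $H$ be the gadget of Lemma 4.2 for $X$ and $\varepsilon/D$, with cost bound $S$. Represent each variable by its port and the constant 0 by the ground. Represent a gate at distance $j$ from the root by the output of a new copy of $H$, thickened by $S^j$. Two inputs of this copy are the nodes that represent the children of the gate. The third is the ground for a $\wedge$-gate and $r$ for a $\vee$-gate. The output of the root gate is the output of the selector, and $(2S)^D$ is a cost bound.

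Every state of the selector restricts to a state of $H$ on each copy. This is clear at the root. At distance $j\ge1$, the flow through the output is the flow exchanged with the parent copy, which is at most $S^{j-1}S$ in absolute value.

Suppose that $Z$ contains $r$ and satisfies $f$, and let $y=\min_{z\in Z}\pi_z$. At every true gate, at least two of the three inputs are true children or $r$. By induction, a true gate of height $j$ has potential at least $y-j\varepsilon/D$. Thus, $Z$ is accepted.

Suppose that $Z$ does not satisfy $f$, and let $y\ge0$ be the largest potential of a port outside $Z$. At every false gate, at least two inputs are false children or the ground. By induction, a false gate of height $j$ has potential at most $y+j\varepsilon/D$. Thus, $Z$ is rejected. $\square$

We next stack $L$ levels of selectors. Fix positive integers $C$, $L$, $k$, an integer $J\ge g(X)$, and a number $\eta$ such that $1/\eta$ is an integer of value at least 2 and $\Phi(2\eta)\le\varepsilon$. Let $H_1,\dots,H_L$ be selectors with cost bounds $S_1,\dots,S_L$. In each of them, some ports are declared *allowed*. Put

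$$F_i=\frac{C(L+1)k^L}{\eta}\prod_{j<i}\frac{JS_j}{\eta},\qquad T=(1+\varepsilon)\Phi(C+\eta)+2L\varepsilon. \tag{4}$$

Since $F_i$ does not depend on $H_i,\dots,H_L$, the selectors can later be chosen one after another.

**Lemma 4.4.** Assume that $T<X$. From these data, one can construct the network and the booking $b$ of a plain instance with the following properties.

(a) If every $H_i$ accepts some set of at most $k$ allowed ports, then
$$\rho(b)\ge\min\{X,\ (L+1)\Phi(1-\eta)-L\varepsilon\}.$$

(b) If every $H_i$ rejects all sets of at most $F_i$ allowed ports, then $\rho(Cb)\le T$.

The construction time and all numerators and denominators are polynomially bounded in $k^L\prod_{i=1}^L JS_i/(\eta\varepsilon)$. Only the exit bookings depend on which ports are allowed.

*Proof.* We first build an auxiliary network with many entries and one exit $t$. Define

$$m_{L+1}=1,\qquad\mu_i=Jm_{i+1},\qquad m_i=\mu_iS_i/\eta\qquad(i=L,\dots,1).$$

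Start with one entry of level $L+1$. For $i=L,\dots,1$ and every entry $z$ of level $i+1$, add a new copy of $H_i$, thickened by $\mu_i$, with ground $t$. Its ports become entries of level $i$, and its output is denoted by $z^-$. For entries of level 1, put $z^-=t$. Join every entry $z$ of level $i$ to $z^-$ by $m_i$ parallel arcs with coefficient 1. By induction on the level, every node is connected to $t$.

An entry of level $i$ has booking $m_i$, except that ports that are not allowed have booking 0. The exit has booking $B=(L+1)k^Lm_1$. Note that $F_i=CB/(\eta m_i)$.

Normalize $\pi_t=0$, so that $\pi\ge0$ by Lemma 3.1. Call a nomination *bounded* if all its potentials are at most $X$. For a bounded nomination, the flow through the output of a copy of $H_i$ is at most $m_{i+1}g(X)\le\mu_i$. Hence, every copy is in a state. Moreover, an entry $z$ of level $i\le L$ exchanges at most $\mu_iS_i=\eta m_i$ units of flow with the copy that contains it, and the top entry lies in no copy. Flow conservation at an entry $z$ of level $i$ thus gives

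$$\Phi\Big(\frac{\ell_z}{m_i}-\eta\Big)\le\pi_z-\pi_{z^-}\le\Phi\Big(\frac{\ell_z}{m_i}+\eta\Big). \tag{5}$$

*Part (a).* Activate the top entry. Recursively, for every active entry $z$ of level at least 2, activate an accepted set of at most $k$ allowed ports in the copy with output $z^-$. Let the active entries inject their full booking and the others nothing. Each level has at most $k^L$ active entries, so the total injection is at most $B$ and can be withdrawn at $t$.

If this nomination is not bounded, then $\rho(b)>X$. Otherwise, (5) and the definition of acceptance show by induction that an active entry of level $i$ has potential at least $i\,\Phi(1-\eta)-(i-1)\varepsilon$. Taking $i=L+1$ gives the claimed bound.

*Part (b).* Let $\ell\in\mathcal N(Cb)$ be bounded. Call an entry $z$ of level $i$ *heavy* if $\ell_z>\eta m_i$. The total injection is at most $CB$. Hence, the heavy ports of any copy of $H_i$ form a set of at most $F_i$ allowed ports, which is rejected. By (5), every entry that is not heavy satisfies

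$$\pi_z\le\pi_{z^-}+\Phi(2\eta)\le\pi_{z^-}+\varepsilon.$$

By induction on $i$, the output of every copy of $H_i$ has potential at most $2i\varepsilon$. Using (5) once more, all entries have potential at most

$$T'=\Phi(C+\eta)+2L\varepsilon<X.$$

By Lemma 3.1, so do all other nodes.

Now let $\ell\in\mathcal N(Cb)$ be arbitrary. The function $\tau\mapsto\max_u\pi_u(\tau\ell)$ is continuous on $[0,1]$ and vanishes at 0. We have just shown that it takes no value in $(T',X]$. It therefore stays at most $T'$, and the auxiliary network satisfies $\rho(Cb)\le T'$.

*Making the instance plain.* Let $Q$ be $2/\varepsilon$ times the product of the common denominators of $H_1,\dots,H_L$. Replace every arc $a$ by a path of $Q\Lambda_a\ge2$ arcs with coefficient $1/Q$. The graph becomes simple, the old potentials do not change, and the new ones lie between old ones.

Next, turn every entry $z$ of level $i$ into an inner node. Attach $m_i$ new entries to it, each with booking $b_z/m_i\in\{0,1\}$ and each by one arc with coefficient $1/Q$. The possible injections into the old nodes stay the same. Hence, $\rho(b)$ does not decrease, and $\rho(Cb)$ increases by at most $\Phi(C)/Q\le T-T'$.

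Finally, exchange entries and exits. This replaces $\pi$ by $-\pi$ and preserves both ranges. The size bound follows because there are at most $\prod_{j>i}S_j$ copies of $H_i$ and $m_i\le\prod_jJS_j/\eta$. $\square$

For the first main result, one level suffices. Since Lemma 4.3 gives no size bound for an arbitrary law, we apply it only to formulas of constant size and average the outputs. We use the following consequence of the PCP theorem and parallel repetition.

**Theorem 4.5** (Label Cover; [12], see [2, Chapter 22])**.** For every $\zeta>0$, there is a finite set $\Sigma$ for which the following is NP-hard. Given a regular loopless multigraph $(U,E)$ and relations $R_e\subseteq\Sigma^2$ for $e\in E$, distinguish whether some labeling $U\to\Sigma$ satisfies all relations or every labeling satisfies at most $\zeta|E|$ of them.

**Lemma 4.6.** Fix $X$, $\varepsilon$, and $\lambda\ge1$. There is a $\zeta>0$ such that an instance of Theorem 4.5 can be turned, in polynomial time, into a selector with a polynomial cost bound and the following properties. In the first case, it accepts a set of $|U|+1$ ports. In the second case, it rejects every set of at most $\lambda|U|$ ports.

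*Proof.* Fix an integer $J\ge g(X)$ and put

$$\gamma=g(\varepsilon/2),\qquad\beta=\frac{\gamma}{2(\gamma+J)},\qquad d=\frac{4\lambda}{\beta},\qquad\zeta=\frac{\beta}{2d^2}.$$

By repeating all edges equally often, we may assume that $\gamma|E|\ge4$. The ports are $r$ and $x_{u,a}$ for $u\in U$, $a\in\Sigma$. For each edge $e=(u,v)$, apply Lemma 4.3 with accuracy $\varepsilon/2$ to

$$f_e=\bigvee_{(a,a')\in R_e}(x_{u,a}\wedge x_{v,a'}),$$

where an empty disjunction is read as $0\vee0$. Thicken the resulting selector by $J$. All these selectors share the ground and equally named ports. Join their outputs $w_e$ to a new output $o$, each by one arc with coefficient 1. Up to renaming variables, only finitely many formulas occur. The construction thus takes polynomial time and has cost bound $O(|U|+|E|)$.

Consider a state with ground potential 0. Each new arc carries at most $J$ units of flow, so the selector of every $f_e$ is in a state. Moreover,

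$$\Big|\sum_{e\in E}g(\pi_o-\pi_{w_e})\Big|\le1. \tag{6}$$

In the first case, let $Z$ consist of $r$ and the ports of a satisfying labeling, and let $y=\min_{z\in Z}\pi_z$. Then $\pi_{w_e}\ge y-\varepsilon/2$ for all $e$. If $\pi_o<y-\varepsilon$, the sum in (6) is at most $-\gamma|E|$, a contradiction. Thus, $Z$ is accepted.

In the second case, let $|Z|\le\lambda|U|$. We claim that $Z$ satisfies at most $\beta|E|$ of the formulas. At most $\beta|U|/4$ vertices have more than $d$ labels in $Z$. By regularity, they meet at most $\beta|E|/2$ edges. If the claim fails, more than $\beta|E|/2$ satisfied formulas belong to edges with at most $d$ labels at either end. Give each vertex a uniformly random one of its labels in $Z$, or any label if it has none. In expectation, this satisfies more than $\beta|E|/(2d^2)=\zeta|E|$ relations, a contradiction.

Let $y$ be the largest potential of a port outside $Z$. By the claim, $\pi_{w_e}\le y+\varepsilon/2$ for at least $(1-\beta)|E|$ edges. If $\pi_o>y+\varepsilon$, the sum in (6) is at least

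$$\big((1-\beta)\gamma-\beta J\big)|E|=\gamma|E|/2\ge2.$$

This contradicts (6), so $Z$ is rejected. $\square$

**Theorem 4.7.** Let $\Phi$ be any nonlinear flow law and $0<\xi<1/2$. It is NP-hard to distinguish $\rho(b)\ge2-\xi$ from $\rho(b)\le1+\xi$ on plain instances with polynomially bounded numerators and denominators. In particular, $\mathrm{FB}(\Phi)$ is strongly coNP-hard, and it is NP-hard to approximate $\rho$ within any constant factor below 2.

*Proof.* Put $C=L=1$ and $X=3$. By continuity of $\Phi$, we can fix $\varepsilon$ and $\eta$ with

$$\Phi(2\eta)\le\varepsilon,\qquad2\Phi(1-\eta)-\varepsilon\ge2-\xi,\qquad(1+\varepsilon)\Phi(1+\eta)+2\varepsilon\le1+\xi.$$

Let $H_1$ be the selector of Lemma 4.6 for $\lambda=4/\eta$, with all ports allowed, and let $k=|U|+1$. Then $F_1=2k/\eta\le\lambda|U|$, and Lemma 4.4 yields the stated gap. With the potential bounds $[1,5/2]$, the booking is infeasible in the first case of Theorem 4.5 and feasible in the second.

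The reduction depends on $\Phi$ only through finitely many rational constants and finitely many fixed gadgets. It never evaluates $\Phi$. $\square$

Together with [9], this gives a dichotomy: if $\mathrm P\neq\mathrm{NP}$, then $\mathrm{FB}(\Phi)$ is in P if and only if $\Phi$ is linear.

To obtain an unbounded gap, we need many levels. By (4), each selector must then reject sets whose size exceeds both $k^L$ and the cost bounds of all earlier selectors. Lemma 4.6 does not provide this. The following variant of the construction in [11, Section 3] does, at subexponential size.

**Lemma 4.8.** Let $2\le s\le N$ and $F\ge1$ be integers. There is a formula $f$ of depth at most $D=O(N/s+s\log(NF))$ such that every graph $\Gamma$ on $\{1,\dots,N\}$ determines a set of allowed variables with the following properties.

(a) If $\Gamma$ is 3-colorable, then some set of $\binom s2$ allowed variables satisfies $f$.

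(b) Otherwise, no set of at most $F$ allowed variables satisfies $f$.

The formula does not depend on $\Gamma$. Both the formula and the allowed set can be computed in time $2^{O(D)}$.

*Proof.* Split the vertices into $s$ nonempty blocks of size at most $\lceil N/s\rceil$. Encode the assignments of three colors to a block by distinct integers in $[0,3^N)$. For blocks $j<j'$ with assignments $a$ and $a'$, introduce a variable $x_{j,a,j',a'}$. It is allowed if $a$ and $a'$ together properly color the subgraph induced by the two blocks. Let $P$ be the set of the first $2sNF^2$ primes, and define

$$f=\bigwedge_{p\in P}\ \ \bigvee_{\omega\in\mathbb Z_p^s}\ \ \bigwedge_{j<j'}\ \ \bigvee_{\substack{a\equiv\omega_j\ (\mathrm{mod}\ p)\\a'\equiv\omega_{j'}\ (\mathrm{mod}\ p)}}x_{j,a,j',a'},$$

where empty disjunctions are 0. All primes in $P$ are at most $(NF)^{O(1)}$. Replacing the large gates by balanced binary trees gives the stated depth and running time.

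A proper coloring $(a_1,\dots,a_s)$ yields $\binom s2$ allowed variables. They satisfy $f$, since we can take $\omega_j=a_j\bmod p$ for each $p$. This proves (a).

Conversely, let a set $Z$ of at most $F$ allowed variables satisfy $f$. It mentions at most $F$ assignments per block. Hence, there are fewer than $sF^2$ pairs of distinct mentioned assignments of the same block. The difference of such a pair has fewer than $2N$ prime divisors, so some $p\in P$ divides none of these differences.

For this $p$, choose $\omega$ whose subformula is true. Every block $j$ has exactly one mentioned assignment $a_j\equiv\omega_j\pmod p$. Therefore, $x_{j,a_j,j',a_{j'}}\in Z$ for all $j<j'$. Every edge of $\Gamma$ lies in the union of two blocks, so $(a_1,\dots,a_s)$ is a proper coloring. $\square$

We now use fewer blocks on each successive level, which compensates for the growth of $F_i$.

**Lemma 4.9.** Let Assumption 2.2 hold, fix an integer $C\ge1$, and put $W=\lceil2\Phi(C+1)\rceil$. Let $\Gamma$ be a graph on $N$ vertices, with $N$ sufficiently large, and let $L=\lfloor\frac12\log\log N\rfloor$. In time $2^{o(N)}$, one can construct a plain instance such that

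$$\rho(b)\ge L/2\ \text{ if }\Gamma\text{ is 3-colorable},\qquad\rho(Cb)\le W\ \text{ otherwise}.$$

For given $N$, only the exit bookings depend on $\Gamma$.

*Proof.* With $c$ from (1), set

$$X=W+L,\qquad\varepsilon=\frac1{4L},\qquad\eta=\frac{\varepsilon^c}{2},\qquad J=X^c,\qquad k=N^2.$$

Then $J\ge g(X)$, $\Phi(2\eta)\le\varepsilon$, and $T\le\frac54\Phi(C+1)+\frac12\le W<X$. For large $N$, we also have $\Phi(1-\eta)\ge1/2$.

For $i=1,\dots,L$ in this order, compute $F_i$ by (4). Apply Lemma 4.8 with $F=F_i$ and $s=s_i=\lceil N^{2^{-i}}\rceil$, and let $D_i$ be its depth bound. Lemma 4.3 turns the formula into a selector $H_i$ with cost bound $S_i$. Its allowed ports are $r$ and the allowed variables.

If $\Gamma$ is 3-colorable, every $H_i$ accepts a set of $\binom{s_i}2+1\le k$ allowed ports. Otherwise, every $H_i$ rejects all sets of at most $F_i$ allowed ports. Lemma 4.4 gives the two bounds on $\rho$ and the claim about the dependence on $\Gamma$.

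It remains to bound the running time. Define the increasing sequence

$$a_i=N^{1-2^{-i}}(\log N)^{4i+1},\qquad i=0,\dots,L.$$

Since $2^L\le\sqrt{\log N}$, we have

$$La_L\le N\,2^{-\sqrt{\log N}+O((\log\log N)^2)}=o(N). \tag{7}$$

We show by induction that $\log S_i\le a_i$ for $1\le i\le L$. The constants below may depend on $\Phi$ and $C$, but not on $i$ or $N$. Both $J$ and $1/\eta$ are $L^{O(1)}$, and $a_0=\log N$. Thus, (4) and the induction hypothesis give $\log(NF_i)=O(La_{i-1})$. Consequently,

$$D_i=O\big(N/s_i+s_iLa_{i-1}\big)=O\big(La_i/\log^4N\big).$$

By (7), $D_i\le N$ for large $N$. Lemma 4.3 then yields

$$\log S_i=O(D_i\log^2N)=O\big(La_i/\log^2N\big),$$

which is at most $a_i$ for large $N$. The same estimate bounds the logarithm of the time needed to construct $H_i$. By Lemma 4.4 and (7), the total time is $2^{O(La_L)}=2^{o(N)}$. $\square$

The ETH implies that 3-colorability of $N$-vertex graphs cannot be decided in time $2^{o(N)}$ [8]. This gives our second main result.

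**Theorem 4.10.** Let $\Phi$ be a nonlinear flow law that satisfies Assumption 2.2, and assume the ETH.

(a) There is a $c_0>0$ such that no polynomial-time algorithm approximates $\rho$ within a factor $c_0\log\log\log n$ on all sufficiently large plain instances.

(b) For every fixed integer $C\ge1$, no polynomial-time algorithm distinguishes plain instances in which $b$ is infeasible from those in which $Cb$ is feasible.

*Proof.* For (a), apply Lemma 4.9 with $C=1$. For large $N$, the instance has $n\le2^N$ nodes, so $\log\log\log n\le2L+2\le4L$. With $c_0=1/(9W)$, the approximation factor is smaller than the gap $L/(2W)$. The algorithm would thus decide 3-colorability in time $2^{o(N)}$.

For (b), use Lemma 4.9 with the potential bounds $[1,1+W]$. Once $L>2W$, the booking $b$ is infeasible if $\Gamma$ is 3-colorable, and $Cb$ is feasible otherwise. $\square$

An operator checks many bookings on the same network and could invest in analyzing that network once. The next result shows that this does not help, under the nonuniform version of the hypothesis.

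**Corollary 4.11.** Let $\Phi$ be a nonlinear flow law that satisfies Assumption 2.2, and fix an integer $C\ge1$. Suppose that for every plain network with given bounds and entry booking, a Boolean circuit of size $n^{O(1)}$ solves the problem in Theorem 4.10 (b) from the exit bookings. Then 3-colorability of $N$-vertex graphs has circuits of size $2^{o(N)}$.

*Proof.* The network, the bounds, and the entry booking in the proof of Theorem 4.10 (b) depend only on $N$. Compose their circuit with one of size $2^{o(N)}$ that computes the exit bookings from $\Gamma$. $\square$

Finally, we note where the argument fails for the linear law. If $g$ is the identity, Lemma 4.1 (b) and (c) say that the coordinates of all vectors in $\Delta$ sum to at most $-3$, which contradicts (a). The multiset $\Delta$ thus exists if and only if the law is nonlinear.

## 5. Conclusion

Unless P = NP, the polynomial-time algorithm of [9] for general networks extends to no flow law other than the linear one. Every nonlinear law leads to a strongly coNP-hard problem, which for the Weymouth law answers a question of [15]. The inapproximability threshold of at least 2 does not shrink as the law approaches the identity; only the constants in the reduction grow. Under the ETH and Assumption 2.2, the approximation algorithms proposed in [15] cannot have a constant guarantee, even with one entry and identical pipes.

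We do not claim that the order $\log\log\log n$ is optimal. We also do not know whether Theorem 4.10 holds without Assumption 2.2, or whether all constant factors can be excluded on plain instances assuming only $\mathrm P\neq\mathrm{NP}$. Our networks are highly meshed, so the results give no information about cactus graphs or other restricted topologies.
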